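\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ts}{\tilde{s}}

\title{\textsc{Subsidies in Global Games:\\ A Short Proof and a Counterexample}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Planner subsidizes one action in a binary global game and wants all players to switch to it at a given signal. \citet{H23} states that, for small noise, exactly one subsidy scheme makes this the unique equilibrium, and identifies the limit of that scheme. We derive the result from two elementary estimates, assuming dominance regions and a positive, continuous prior density that is continuously differentiable near the target. Without differentiability, the same argument gives the unique candidate scheme, its limit, and uniqueness of play outside a vanishing window of signals. The window cannot be removed in general: under a truncated Laplace prior with its kink at the target, exact implementation can fail for all small noise. The original claim for all continuous priors therefore needs this correction.
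\end{abstract}

\section{Introduction}
A policymaker who wants a group to adopt a technology has two tasks. She must make adoption worthwhile, and she must dispel each member's fear that the others will hold back. Under complete information the second task leads her to favor some players over others, even if they are identical \citep{Segal,Winter}.

\citet{H23} finds that a little private information changes this prescription. In the model of that paper, $N$ heterogeneous players choose between two actions after seeing noisy signals of a state. A Planner wants each of them to take action 1 exactly when his signal reaches a target $\tx$. The main theorem says that, for small noise, one and only one subsidy scheme makes this behavior the unique equilibrium. In the limit, the scheme leaves each player indifferent at state $\tx$ when every number of adopters among his opponents is equally likely. The proof solves the game for an arbitrary scheme and then inverts the map from schemes to equilibria, using five lemmas and two auxiliary propositions.

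This paper gives a direct proof. We compare each player's situation with a benchmark in which all his opponents switch actions at \emph{his own} signal. In the benchmark, the number of opponents who take action 1 is determined by the rank of his noise term, so his incentive is easy to compute. At the target signal, this incentive determines the subsidy. At other signals, it gives him a margin in favor of the intended action, and the margin lets each round of dominance shrink the window of undecided signals by a fixed factor.

The theorem needs one correction. Throughout, we assume that the prior density is continuous and positive and that each action is dominant at one end of the state space. \citet{H23} asserts the result for every continuous prior. If uniqueness is understood up to a window of signals that vanishes with the noise, as in Lemma 2 of that paper, we prove it in that generality. If uniqueness is understood exactly, at a fixed noise level, the assertion is false, and we give a two-player counterexample. We prove the exact statement for every prior that is also continuously differentiable near the target. Both positive results allow any bounded noise density on a bounded interval, and both hold under iterated strict dominance.

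\vspace{3mm}
\textit{Related literature.}---The closest work is \citet{H23}, to which the model and the subsidy formula are due. Two later working papers also characterize a unique implementing scheme \citep{H23b,H24}. We have not compared their hypotheses or proofs, and our remarks concern the arXiv version only. \citet{SS} study subsidies in a related global game.

Selection by contagion from dominance regions originates with \citet{CvD}. \citet{FMP} prove limit uniqueness for a much larger class of games, by approximating the prior with a uniform one and translating extremal strategies. The argument in \citet{H23} takes that route.

The ingredients of our proof also have a history. Uniform beliefs about the number of active opponents appear in \citet{Kim} and are the Laplacian beliefs of \citet{MS}, who use the incentive of the threshold type to solve symmetric games. That uniqueness rests on beliefs about rank varying little with the type is the theme of \citet{MSb} and \citet{MSY}. \citet{Mathevet} proves uniqueness in a class of global games by showing that the joint best response is a contraction. We need less, namely contraction toward a single profile that is known in advance. What we add is the observation that one comparison inequality then delivers the scheme, the equilibrium and its uniqueness together, along with the counterexample. No result from these papers is used in the proofs.

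Section~\ref{sec_example} shows the idea with two players. Section~\ref{sec_model} describes the game, and Section~\ref{sec_subsidies} states the theorem. Section~\ref{sec_main} derives it from two lemmas. Section~\ref{sec_special} gives the counterexample and an extension, and Section~\ref{sec_concl} concludes. The Appendix proves the lemmas and the secondary results.

\section{A Simple Example}\label{sec_example}
Two players decide whether to join a project. Player $i$ gains $x-c_i+s_i$ from joining, plus $b_i>0$ if the other joins too. The state $x$ is uniform on a wide interval, and each player sees it with an independent error that is uniform on $[-\eps/2,\eps/2]$. The Planner chooses the subsidies $s_i$ and wants both players to join at positive signals and stay out at negative ones. Near the ends of the interval the intended action will be dominant, so we look only at the remaining signals.

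Suppose that player $i$ sees $t$ and imagines that his opponent joins exactly at signals above $t$. Either player is equally likely to have the larger error, so his expected gain is $t+b_i/2-c_i+s_i$. Indifference at $t=0$ requires
\[
s_i=c_i-b_i/2,
\]
and with this subsidy the imagined gain is just $t$.

Now suppose he knows only that his opponent joins at all signals above some $d\geq t$. He is worse off than he imagined only if the opponent's signal lies in $[t,d]$, which has probability at most $(d-t)/\eps$. With $b=\max\{b_1,b_2\}$, his gain is at least $t-b(d-t)/\eps$. He therefore joins whenever
\[
t>\frac{b}{b+\eps}\,d.
\]
Repeating the argument drives $d$ to zero, and negative signals are treated in the same way. The general proof consists of these two calculations, with an error term for the prior.

\section{The Game}\label{sec_model}
There are $N\geq2$ players, each of whom chooses $a_i\in\{0,1\}$. Action 0 pays player $i$ the amount $c_i$. Action 1 pays $x+w_i(n)$, where $x$ is the state and $n$ is the number of his opponents who choose 1. Each $w_i$ is nondecreasing. Write
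\[
\bar w_i:=\frac1N\sum_{n=0}^{N-1}w_i(n),\qquad W:=\max_i\,\{w_i(N-1)-w_i(0)\}.
\]

The state has a continuous density $g$ on $\mathcal X=[\underline X,\overline X]$ that is positive on the interior.\footnote{Positivity is implicit in \citet{H23}, whose Appendix A divides by local minima of $g$.} Player $i$ privately observes $x_i^\eps=x+\eps\eta_i$, where $\eps>0$. The $\eta_i$ are independent of one another and of $x$. They have a common distribution $F$ on $[-1/2,1/2]$, with a density $f$ bounded by a constant $M$. This covers every continuous density on that interval.

\subsection{Concepts and notation}
\textit{Beliefs.} The symbol $\E$ always denotes expectation under the prior law of $\eta=(\eta_1,\dots,\eta_N)$. Set $g=0$ outside $\mathcal X$. The joint density of $(x_i^\eps,\eta)$ at $(t,\eta)$ is $g(t-\eps\eta_i)\prod_jf(\eta_j)$. By a \emph{signal} we mean a number $t$ with $\E[g(t-\eps\eta_i)]>0$; the remaining values have total probability zero. By Bayes' rule, a player $i$ who sees $t$ reweights the prior law of $\eta$ by
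\begin{equation}\label{eq_rho}
\rho_t:=\frac{g(t-\eps\eta_i)}{\E[g(t-\eps\eta_i)]},
\end{equation}
and he knows that $x=t-\eps\eta_i$ and $x_j^\eps=t+\eps(\eta_j-\eta_i)$. The weight involves $\eta_i$ alone. Hence, conditional on $t$ and $x$, each opponent's noise still has density $f$.

\textit{Strategies.} A strategy $p_i$ is a measurable function giving the probability of action 1 at each signal. In the strategy vector $p^y$, every player chooses 1 at signals $t\geq y$ and 0 at all others. Player $i$'s \emph{incentive} $u_i^\eps(p_{-i}\mid t)$ is the conditional expectation of $x+w_i(n)-c_i$ at signal $t$ when his opponents use $p_{-i}$.

\textit{Equilibrium and dominance.} In a Bayesian Nash equilibrium, every player uses only optimal actions at every signal. In each round of iterated elimination of strictly dominated strategies (IESDS), an action is eliminated at a signal if it is strictly worse there than the other action against every $p_{-i}$ that avoids the actions eliminated earlier. A strategy survives if it never uses an eliminated action. Every equilibrium survives.\footnote{Some strategy vector always survives. Iterate pure best responses from any starting point. The $k$th iterate avoids all actions eliminated in the first $k$ rounds, so the pointwise upper limit of the iterates survives.}

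\section{Optimal Subsidies}\label{sec_subsidies}
\subsection{The Planner's Problem}
Before the state is drawn, the Planner announces a scheme $s=(s_i)\in\mathbb R^N$ that pays $s_i$ to player $i$ if he chooses 1. In the resulting game $\Gamma^\eps(s)$, his incentive is $u_i^\eps(p_{-i}\mid t)+s_i$. Given a target $\tx$, the scheme \emph{implements} $p^{\tx}$ if $p^{\tx}$ is the unique equilibrium of $\Gamma^\eps(s)$. As in \citet[Lemma 4]{H23}, uniqueness disregards the action taken at the single signal $\tx$.

The limiting scheme is
\begin{equation}\tag{$*$}
s_i^*:=c_i-\tx-\bar w_i.
\end{equation}
Define
\[
L:=\tx+\min_i\,\{\bar w_i-w_i(N-1)\},\qquad H:=\tx+\max_i\,\{\bar w_i-w_i(0)\}.
\]
Then $L\leq\tx\leq H$ and, for all $i$ and $n$,
\begin{equation}\label{eq_dom}
x-H\;\leq\;x+w_i(n)-c_i+s_i^*\;\leq\;x-L.
\end{equation}
So under $s^*$, action 0 is dominant at states below $L$ and action 1 is dominant at states above $H$. We assume that such states exist:
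\begin{equation}\tag{D}\label{eq_D}
\underline X<L\quad\text{and}\quad H<\overline X.
\end{equation}
Dominance regions in the subsidized game are a standing assumption in \citet[Section 5.2]{H23}. Some such assumption is needed. If $\underline X>\tx+\bar w_i-w_i(N-1)$ for every $i$, then always choosing 1 is an equilibrium under every scheme near $s^*$.

\subsection{Unique Implementation}
\begin{theorem}\label{thm}
Assume \eqref{eq_D}. There are schemes $\ts=\ts(\eps)$ such that, for every $r>0$, the following hold when $\eps$ is sufficiently small.
\begin{itemize}
\item[(i)] No scheme other than $\ts$ makes $p^{\tx}$ an equilibrium.
\item[(ii)] $\|\ts-s^*\|<r$.
\item[(iii)] Every strategy vector that survives IESDS in $\Gamma^\eps(\ts)$ agrees with $p^{\tx}$ at all signals $t$ with $|t-\tx|>r$.
\item[(iv)] If $g$ is continuously differentiable near $\tx$, then $p^{\tx}$ is an equilibrium of $\Gamma^\eps(\ts)$, and every strategy vector that survives IESDS agrees with it at all signals $t\neq\tx$. Thus $\ts$ is the unique scheme that implements $p^{\tx}$.
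\end{itemize}
\end{theorem}

Parts (ii) and (iv) are the conclusions of Theorem 1 in \citet{H23}, including its strengthening to IESDS. Parts (i)--(iii) require no differentiability. Proposition~\ref{prop_kink} below shows that the extra hypothesis in (iv) cannot be dropped, or even weakened to Lipschitz continuity.

With a uniform prior the formula is exact, and the noise only has to fit inside the state space.
\begin{corollary}\label{cor}
If $g$ is uniform and $\E[\eta_i]=0$, then $s^*$ is the unique scheme that implements $p^{\tx}$, for every $\eps>0$ such that $[L-\eps,H+\eps]\subseteq\mathcal X$.
\end{corollary}

\section{Analysis}\label{sec_main}
We first compute the benchmark incentive, then bound the distance between actual and benchmark incentives, and finally combine the two. Using \eqref{eq_D}, fix $\gamma>0$ with $[L-2\gamma,H+2\gamma]\subset(\underline X,\overline X)$. Put $K:=[L-\gamma,H+\gamma]$ and let $\eps\leq\gamma$. Every point of $K$ is then a signal, and $\tx$ is interior to $K$.

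\subsection{The Benchmark}
Define the benchmark incentive $h_i$ and the error term $e_i$, both of which depend on $\eps$, by
\[
h_i(t):=u_i^\eps(p^t_{-i}\mid t)=t+\bar w_i-c_i+e_i(t).
\]

\begin{lemma}\label{lem_rank}
The function $e_i$ is continuous on $K$, and $e_i\to0$ uniformly on $K$ as $\eps\to0$. If $g$ is continuously differentiable near $\tx$, then also $e_i'\to0$ uniformly on $[\tx-r_0,\tx+r_0]$ for some fixed $r_0>0$.
\end{lemma}

In the benchmark, the opponents who choose 1 are those whose noise exceeds player $i$'s. Before he sees his signal, their number is uniformly distributed. The signal changes this only through the weight $\rho_t$, which is close to 1.

\subsection{Strategies Near the Target}
For $d\geq0$, call a strategy \emph{$d$-close} if it chooses 1 at all signals above $\tx+d$ and 0 at all signals below $\tx-d$. It may do anything in between. Let $C:=(N-1)WM/\eps$, and write $v^+:=\max\{v,0\}$.

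\begin{lemma}\label{lem_compare}
If all strategies in $p_{-i}$ are $d$-close, then at every signal $t=\tx+z$,
\[
-C(d-z)^+\;\leq\;u_i^\eps(p_{-i}\mid t)-h_i(t)\;\leq\;C(d+z)^+.
\]
\end{lemma}

An opponent can fall short of the benchmark only if his signal lies between $t$ and the upper end of the window. When $t$ is near that end, this is unlikely. The constant $C$ is large for small $\eps$, but that is harmless because $\eps$ stays fixed during the elimination.

\subsection{Implementation and Characterization}\label{sec_proof}
\begin{proof}[Proof of Theorem~\ref{thm}]
\textit{Step 1: the scheme.} Define
\[
\ts_i:=-h_i(\tx)=s_i^*-e_i(\tx).
\]
Lemma~\ref{lem_rank} gives (ii). By Lemma~\ref{lem_compare} with $d=0$ and the continuity of $h_i$, we have $u_i^\eps(p^{\tx}_{-i}\mid t)\to h_i(\tx)$ as $t\to\tx$. If $p^{\tx}$ is an equilibrium under $s$, then $u_i^\eps(p^{\tx}_{-i}\mid t)+s_i$ is nonpositive for $t<\tx$ and nonnegative for $t>\tx$. Hence $h_i(\tx)+s_i=0$, which is (i).

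\textit{Step 2: the margin.} Take $\eps$ so small that $|e_i(\tx)|\leq\gamma/2$ for all $i$. A player with signal $t$ knows that $|x-t|\leq\gamma/2$. By \eqref{eq_dom}, the action prescribed by $p^{\tx}$ is therefore strictly dominant under $\ts$ at every signal outside $K$.

Let $\delta=r$ for part (iii) and $\delta=0$ for part (iv). For small $\eps$ and all $i$,
\begin{equation}\label{eq_margin}
|e_i(\tx+z)-e_i(\tx)|\leq|z|/2\qquad\text{whenever }\tx+z\in K\text{ and }|z|>\delta.
\end{equation}
For $\delta=r$ this holds once $\max_K|e_i|\leq r/4$. For $\delta=0$ it holds once $\max_K|e_i|\leq r_0/4$ and $|e_i'|\leq1/2$ on $[\tx-r_0,\tx+r_0]$. Lemma~\ref{lem_rank} provides these bounds.

\textit{Step 3: the window shrinks.} Put $\lambda:=2C/(2C+1)<1$. Suppose that player $i$'s opponents use $d$-close strategies, and let $t=\tx+z\in K$. Since $h_i(t)+\ts_i=z+e_i(t)-e_i(\tx)$, Lemma~\ref{lem_compare} and \eqref{eq_margin} give
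\begin{equation}\label{eq_shrink}
u_i^\eps(p_{-i}\mid t)+\ts_i\;
\begin{cases}
\;\geq z/2-C(d-z)^+>0&\text{if }z>\max\{\delta,\lambda d\},\\
\;\leq z/2+C(d+z)^+<0&\text{if }z<-\max\{\delta,\lambda d\}.
\end{cases}
\end{equation}
So if all remaining strategies are $d$-close, those that remain after one more round are $\max\{\delta,\lambda d\}$-close. At the outset every strategy is $d_0$-close, with $d_0=\overline X-\underline X+\eps$. After $k$ rounds every remaining strategy is $\max\{\delta,\lambda^kd_0\}$-close, and so every survivor is $\delta$-close. This proves (iii) and the claim about survivors in (iv).

Finally, let $\delta=d=0$. By \eqref{eq_shrink} and dominance outside $K$, the strategy $p_i^{\tx}$ is optimal against $p_{-i}^{\tx}$ at every signal $t\neq\tx$. At $\tx$ the player is indifferent by the definition of $\ts_i$. Thus $p^{\tx}$ is an equilibrium, and (iv) follows.
\end{proof}

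\subsection{Discussion}
Three features account for the brevity of the argument.

First, we solve only one game. Indifference at the target singles out $\ts$, and under $\ts$ the benchmark incentives of all players vanish at the same signal. One number $d$ then tracks the elimination for all players and from both sides, however different their payoffs are. There are no extremal threshold vectors to construct and compare. In return, we do not describe the equilibria under other schemes, which the theorem does not require.

Second, we always compare two strategy vectors at the same signal. We therefore never need a higher signal to raise a player's posterior in the sense of stochastic dominance, and we never need best responses to be threshold strategies.

Third, we work with the true prior throughout. It enters only through the weight \eqref{eq_rho}, so no conclusion has to be transferred from an approximating game with a uniform prior. This is also where exact and limit uniqueness part. Lemma 2 of \citet{H23} asserts that the extremal switching points are close for small noise, and the later steps treat them as equal. In our proof, closeness follows when $e_i$ is small, and equality follows when its slope near $\tx$ is small as well.

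\section{Special Cases and Extensions}\label{sec_special}
\subsection{A Prior with a Kink}
A kink in the prior can keep the slope of $e_i$ large no matter how small the noise is.

\begin{proposition}\label{prop_kink}
Let $N=2$, $w_i(n)=n$, $c_i=1/2$, $\mathcal X=[-1,1]$ and $\tx=0$. Let $f$ be symmetric about zero, and let
\[
g(x)\propto e^{-\kappa|x|},\qquad\kappa:=\frac{2}{\E[\eta_i(F(\eta_i)-1/2)]}.
\]
Then \eqref{eq_D} holds, but for every sufficiently small $\eps$ no scheme implements $p^0$.
\end{proposition}

For uniform noise, $\kappa=24$. A player whose signal is somewhat above the peak of the prior believes that his opponent's signal is probably lower than his own. This pessimism costs him an amount of order $\eps$, which is enough to sustain an equilibrium that switches near $2\eps$. The mechanism is the familiar one by which an informative prior restores multiplicity \citep{MS}. The extra equilibrium approaches the target as the noise vanishes, as Theorem~\ref{thm}(iii) requires.

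\subsection{Heterogeneous Externalities and Asymmetric Targets}
Let $w_i(S)$ now depend on the set $S$ of opponents who choose 1, and be nondecreasing with respect to inclusion. Give each player his own target $\tx_i$, and let $p^{\tx}$ be the vector in which each switches at his target. Define
\[
S_i:=\{j:\tx_j<\tx_i\}\cup\{j\neq i:\tx_j=\tx_i,\ \eta_j\geq\eta_i\},\qquad \bar w_i:=\E[w_i(S_i)].
\]
All orderings of the noise terms are equally likely, so $\bar w_i$ does not depend on $f$. Put $s_i^*:=c_i-\tx_i-\bar w_i$. Let $L$ and $H$ be the least and greatest values of $\tx_i+\bar w_i-w_i(S)$ over all $i$ and $S$.

\begin{proposition}\label{prop_ext}
With these definitions, and under \eqref{eq_D}, Theorem~\ref{thm} holds with player $i$'s signals compared to $\tx_i$. In part (iv), $g$ is required to be continuously differentiable near every $\tx_i$.
\end{proposition}

With a common target, $\bar w_i=\frac1N\sum_n\binom{N-1}{n}^{-1}\sum_{|S|=n}w_i(S)$. If instead externalities depend only on the count, $m$ players have lower targets than $i$, and $k$ players including $i$ share his target, then $\bar w_i=\frac1k\sum_{n=m}^{m+k-1}w_i(n)$. These are the formulas in Propositions 2 and 3 of \citet{H23}.

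\section{Concluding Remarks}\label{sec_concl}
A Planner who names the equilibrium she wants can verify her policy without solving the game for every other policy. The incentive of a player whose opponents switch at his own signal determines the subsidy, and a comparison with that incentive eliminates the competing strategies. Given dominance regions and a positive, continuous prior, this fixes play outside a vanishing window around the target. For small noise the window closes completely if the prior is continuously differentiable near the target, and it may stay open if the prior has a kink there.

\appendix
\section{Proofs}

\noindent PROOF OF LEMMA~\ref{lem_rank}
\begin{proof}
If player $i$ sees $t$ and his opponents use $p^t_{-i}$, the number who choose 1 is $R_i:=\#\{j\neq i:\eta_j\geq\eta_i\}$. The noise terms are i.i.d.\ and ties have probability zero, so under the prior $R_i$ is uniform on $\{0,\dots,N-1\}$. Thus $\E[w_i(R_i)]=\bar w_i$. By \eqref{eq_rho},
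\begin{equation}\label{eq_e}
e_i(t)=\E\big[\rho_t\,\big(w_i(R_i)-\eps\eta_i\big)\big]-\bar w_i.
\end{equation}
On $[L-2\gamma,H+2\gamma]$ the density $g$ is uniformly continuous and bounded away from zero. Hence $\rho_t$ is continuous in $(t,\eta_i)\in K\times[-1/2,1/2]$ and tends to 1 uniformly on that set. This proves the first claim.

For the second, choose $r_0\in(0,\gamma]$ such that $g$ is continuously differentiable on $[\tx-2r_0,\tx+2r_0]$. For $\eps\leq r_0$ and $|t-\tx|\leq r_0$,
\[
\frac{\partial\rho_t}{\partial t}=\rho_t\left(\frac{g'(t-\eps\eta_i)}{g(t-\eps\eta_i)}-\frac{\E[g'(t-\eps\eta_i)]}{\E[g(t-\eps\eta_i)]}\right).
\]
Both fractions tend uniformly to $g'(t)/g(t)$, so this derivative is bounded and tends uniformly to zero. Differentiating \eqref{eq_e} under the expectation gives the claim.
\end{proof}

\noindent PROOF OF LEMMA~\ref{lem_compare}
\begin{proof}
An opponent can choose 1 under $p^t$ and 0 under $p$ only if his signal lies in $[\tx+z,\tx+d]$, a possibly empty interval of length $(d-z)^+$. Conditional on $t$ and $x$, his signal has density at most $M/\eps$. So, conditional on $t$, the probability that some opponent's signal lies in this interval is at most $(N-1)M(d-z)^+/\eps$. On this event, player $i$'s externality under $p_{-i}$ falls short of that under $p^t_{-i}$ by at most $W$. Off it, there is no shortfall, because $w_i$ is nondecreasing. This gives the lower bound.

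Likewise, an opponent can choose 0 under $p^t$ and 1 under $p$ only if his signal lies in $[\tx-d,\tx+z]$, which has length $(d+z)^+$. This gives the upper bound.
\end{proof}

\noindent PROOF OF COROLLARY~\ref{cor}
\begin{proof}
Take $K=[L-\eps/2,H+\eps/2]$. On $K$ we have $\rho_t=1$, so \eqref{eq_e} gives $e_i=0$. Therefore $\ts=s^*$, and \eqref{eq_margin} holds with $\delta=0$. At a signal above $K$ the player knows that $x>H$, and at a signal below $K$ he knows that $x<L$. By \eqref{eq_dom}, the prescribed action is strictly dominant outside $K$. Both conclusions of Step 2 in Section~\ref{sec_proof} thus hold, and Steps 1 and 3 apply unchanged.
\end{proof}

\noindent PROOF OF PROPOSITION~\ref{prop_kink}
\begin{proof}
Here $L=-1/2$ and $H=1/2$, so \eqref{eq_D} holds. By symmetry, $\eta_i$ and $F(\eta_i)-1/2$ almost surely have the same strict sign, so $\kappa$ is finite and positive. Given $\eta_i$, the opponent's noise is larger with probability $1-F(\eta_i)$. Hence, at every signal,
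\[
h_i(t)=t-\E[\rho_t\psi],\qquad\psi:=F(\eta_i)-\tfrac12+\eps\eta_i.
\]
As functions of $\eta_i$, the weight $\rho_0$ is even and $\psi$ is odd. So $h_i(0)=0$. By Step 1 in Section~\ref{sec_proof}, only the scheme $s=0$ could implement $p^0$. We exhibit a different equilibrium under that scheme.

For $\eps/2\leq t\leq1-\eps/2$, the weight
\[
\rho_t=\frac{e^{\kappa\eps\eta_i}}{\E[e^{\kappa\eps\eta_i}]}=1+\kappa\eps\eta_i+O(\eps^2)
\]
does not depend on $t$. On this interval, therefore, $h_i(t)=t-y$ with
\[
y=\kappa\eps\,\E\big[\eta_i\big(F(\eta_i)-\tfrac12\big)\big]+O(\eps^2)=2\eps+O(\eps^2).
\]
Take $\eps$ so small that $3\eps/2\leq y\leq1/4$, and consider a player with signal $t$ whose opponent follows $p^y$.
\begin{itemize}
\item If $t<\eps/2$, the opponent's signal is below $3\eps/2\leq y$, so he chooses 0. Since $x<\eps<1/2$, the incentive is negative.
\item If $\eps/2\leq t<y$, then $p^y\leq p^t$, so the incentive is at most $h_i(t)=t-y<0$.
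\item If $y\leq t\leq1-\eps/2$, then $p^y\geq p^t$, so the incentive is at least $h_i(t)=t-y\geq0$.
\item If $t>1-\eps/2$, then $x>1-\eps>1/2$, so the incentive is positive.
\end{itemize}
Thus $p^y$ is an equilibrium of $\Gamma^\eps(0)$, and it differs from $p^0$ on the whole interval $[0,y)$.
\end{proof}

\noindent PROOF OF PROPOSITION~\ref{prop_ext}
\begin{proof}
Each $\tx_i$ lies in $[L,H]$, and \eqref{eq_dom} holds with $w_i(S)$ in place of $w_i(n)$. Choose $\gamma$ and $K$ as before. Take $\eps\leq\gamma$ smaller than every nonzero difference $|\tx_i-\tx_j|$.

At $t=\tx_i+z$, let $h_i(t)$ be player $i$'s incentive when each opponent $j$ switches at $\tx_j+z$. Opponent $j$ then chooses 1 exactly when $\eps(\eta_j-\eta_i)\geq\tx_j-\tx_i$, that is, when $j\in S_i$. This set depends on neither $t$ nor $\eps$. So \eqref{eq_e} holds with $w_i(S_i)$ in place of $w_i(R_i)$, and the proof of Lemma~\ref{lem_rank} applies with $\tx_i$ in place of $\tx$.

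Define closeness of player $j$'s strategy relative to $\tx_j$, and let $W$ be the largest value of $w_i(S)-w_i(\emptyset)$. For opponent $j$, the intervals in the proof of Lemma~\ref{lem_compare} become $[\tx_j+z,\tx_j+d]$ and $[\tx_j-d,\tx_j+z]$. Their lengths are unchanged, so that lemma holds at $t=\tx_i+z$. Steps 1--3 in Section~\ref{sec_proof} use only \eqref{eq_dom} and the two lemmas, and they apply with $\tx_i$ as player $i$'s target.
\end{proof}

\end{document}
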